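# The Bias of Randomized Quasi-Monte Carlo Quantile Estimators and the Limits of Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p$-quantile $\xi$ can be estimated from $r$ randomizations of an $m$-point set in $[0,1)^d$ by averaging the $r$ sample quantiles or by pooling all responses. Averaging is generally inconsistent for fixed $m$. To decide how fast $r$ may grow with $m$, we study the bias of one randomized quasi-Monte Carlo (RQMC) sample quantile. Under perimeter and density conditions on the response, the absolute bias, integrated over an interval of levels $p$, lies between constant multiples of $1/m$ and $(\log m)/m$. This holds for scrambled base-2 nets of fixed quality and for most randomly shifted rank-1 lattices of prime size. For nested-scrambled Sobol' points with $d\ge2$ and a $C^2$ response with no vanishing partial derivative, we find the bias up to $o(1/m)$. If the level set also satisfies a curvature condition, the bias is $(\lceil mp\rceil-mp-1/2)/(mf(\xi))+o(1/m)$, where $f$ is the response density, and a model-independent interpolation removes the first term. In this last setting, for rational $p$ and $r$ at most polynomial in $m$, averaging is asymptotically as accurate as pooling if and only if $r=o(m^{1-1/d})$.

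## 1 INTRODUCTION

The $p$-quantile of a random variable $Y$ with cumulative distribution function (CDF) $F$ is $\xi=F^{-1}(p)$. Capital requirements in finance and safety margins in nuclear engineering are both stated through quantiles. These are usually computed by simulation, and the result must come with a reliable error assessment.

Monte Carlo (MC) estimates $\xi$ by an order statistic of $m$ independent responses. *Randomized quasi-Monte Carlo* (RQMC) replaces the independent inputs by a randomized, evenly spread point set, and repeats the randomization $r$ times to assess the error. Kaplan, Li, Nakayama, and Tuffin [11] compare two ways of combining the repetitions. The *averaged* estimator is the mean of the $r$ sample quantiles. It needs only one number from each randomization and comes with an immediate confidence interval (CI). The *pooled* estimator is the sample quantile of all $rm$ responses. As $r\to\infty$ with $m$ fixed, they show that pooling is consistent, whereas averaging in general is not. They leave open the regime in which both $m$ and $r$ grow.

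That regime is governed by the bias of a single RQMC sample quantile. For MC, the bias follows from the beta distribution of uniform order statistics [5], and no such formula is available for RQMC. Previous work treats quantiles under Latin hypercube sampling at the scale $m^{-1/2}$ [1, 6], one-dimensional stratification [16], and RQMC combined with conditioning [13]. He and Wang [9] bound the error of a net-based quantile estimator, and hence its bias, by $O(m^{-1/d})$. Joint limits in $m$ and $r$ are studied for means in [14] and for smooth functions of means in [15]. We know of no earlier determination of the order of the bias for multidimensional nets or lattices.

Our results come at three levels of generality.

* Under geometric conditions that allow discontinuous and unbounded responses, the bias has size $m^{-1+o(1)}$ for almost every $p$ in a given interval, for a wide class of randomizations (Theorem 1). So these methods do not improve on the MC bias exponent. For nested scrambling, the upper bound holds at every $p$ in the interval (Theorem 2).
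* For nested-scrambled Sobol' points, $d\ge2$, and smooth responses with no vanishing partial derivative, we expand the mean of every central order statistic with error $o(1/m)$ (Theorem 3).
* If the level set is also curved, the $1/m$ term is a pure rounding effect, which interpolation removes (Theorem 4). Without interpolation, for rational $p$ and polynomially bounded $r$, averaging matches pooling exactly when $r=o(m^{1-1/d})$ (Theorem 5).

Bounding the remainder in a Bahadur representation [2] is not enough for this purpose. The remainder bound (22) below would allow only about the square root of the correct number of randomizations. We instead reveal the randomization one binary digit at a time and follow the quantile of the conditional CDF.

Section 2 sets up the problem. Sections 3 and 4 state the results, Sections 5 and 6 prove them, and Section 7 concludes.

## 2 MATHEMATICAL BACKGROUND

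Let $Y=w(\mathbf U)$, where $\mathbf U\sim U[0,1)^d$ and $w$ is measurable. Put $\xi=\xi_p=\inf\{y:F(y)\ge p\}$. Let $A_y=\{w\le y\}$, with indicator function $I_y$.

One randomization gives points $\mathbf X_1,\dots,\mathbf X_m$, each uniform on $[0,1)^d$. The responses $Y_i=w(\mathbf X_i)$ have order statistics $Y_{1:m}\le\dots\le Y_{m:m}$. Define
$$\widehat F(y)=\frac1m\sum_{i=1}^m I_y(\mathbf X_i),\qquad \psi_m^2(y)=\operatorname{Var}[\widehat F(y)],\qquad \widehat\xi_p=\widehat F^{-1}(p)=Y_{\lceil mp\rceil:m}.$$
With $r$ independent randomizations, let $\overline\xi$ and $\widehat\tau^2$ be the sample mean and variance of the $r$ copies of $\widehat\xi_p$. Let $\widetilde\xi$ be the pooled estimator. The CI based on averaging is
$$\big[\,\overline\xi\pm z_*\widehat\tau/\sqrt r\,\big],\tag{1}$$
with nominal level $2\Phi(z_*)-1$, where $\Phi$ is the standard normal CDF.

Throughout, $d$ is fixed and $\kappa=\lfloor\log_2m\rfloor$. Positive constants $c,C$ do not depend on $m$ or $r$, and $a\asymp b$ means $cb\le a\le Cb$. A *cube* is an axis-parallel half-open subcube of $[0,1)^d$. A *level-$\ell$ cube* is a dyadic cube of side $2^{-\ell}$. Fix $0<p_0<p_1<1$.

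**Assumption A.** There is an interval $J=[y_0,y_1]$ with $F(y_0)<p_0<p_1<F(y_1)$ such that the following hold.

* (A1) $E|Y|<\infty$, and $F$ has a positive Lipschitz derivative $f$ on $J$.
* (A2) For every real $y$ and every $\lambda$, the union of the cubes of side $\lambda$ that meet both $A_y$ and its complement has volume at most $C\lambda$.
* (A3) For every cube $Q$ of side $\lambda$ and all $y<y'$ in $J$, we have $\operatorname{vol}(Q\cap A_{y'}\setminus A_y)\le C\lambda^{d-1}(y'-y)$.

**Example 1** Condition (A2) holds if $w$ is monotone in each coordinate, since every line parallel to the appropriate diagonal meets the union in length $O(\lambda)$. It therefore also holds if $w$ is coordinatewise monotone on each box of a finite partition. By Fubini's theorem, (A3) holds if $Y$ has a bounded conditional density given all inputs but one.

The safety margin simulated in [11] is a triangular capacity minus an independent mixture of four lognormal loads. It is monotone on each of four boxes, and the capacity has a bounded Lipschitz density. Hence it satisfies Assumption A.

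Our pointwise results concern nested uniform scrambling [17]. In each coordinate, this flips the $\ell$th binary digit of a point according to a fair bit attached to its first $\ell-1$ digits, and all these bits are independent. Recall that $m=2^\kappa$ points form a $(t,\kappa,d)$-*net* if every dyadic box of volume $2^{t-\kappa}$ contains $2^t$ of them.

**Assumption N.** The points are a nested uniform scramble of a $(t,\kappa,d)$-net in base 2, with $t$ fixed and $d\ge2$. Each one-dimensional projection is a $(0,\kappa,1)$-net, and no two points share a cube of level $\lceil\kappa/2\rceil$.

Scrambled Sobol' points satisfy Assumption N. The last clause holds because their first two coordinates form a $(0,\kappa,2)$-net.

## 3 THE ORDER OF THE BIAS

The mechanism is as follows. Revealing the $\ell$th digit of the randomization moves the quantile of the conditional CDF by about $\delta_\ell$ or less. At that stage, the conditional density differs from $f$ by about $\eta_\ell$ or less, where
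$$\delta_\ell=(2^\ell m)^{-1/2},\qquad \eta_\ell=(2^\ell/m)^{1/2}.$$
The move is centered to first order, so each digit adds a bias of order at most $\delta_\ell\eta_\ell=1/m$. Only about $\kappa$ digits matter. This pairing of scales is in the spirit of the commutator estimate of [4].

We formalize the argument for a possibly random point set $\mathcal P$ that receives an independent uniform shift, in either of two ways.

* **(a)** The shift is a base-2 digital shift, and for some fixed $\Gamma$ the shifted points satisfy $\operatorname{Var}[m^{-1}\sum_ih(\mathbf X_i)]\le\Gamma\|h\|_2^2/m$ for all $h\in L^2$.
* **(b)** The shift is modulo 1, $m$ is prime, and $\mathcal P$ consists of the points $i\mathbf g/m\bmod 1$, $1\le i\le m$, with $\mathbf g$ uniform on $\{0,\dots,m-1\}^d$.

Case (a) covers base-2 nets with fixed $t$ under nested scrambling, or under linear scrambling with a digital shift [12, 19]. It also covers Latin hypercube samples of size $2^\kappa$ [18]. An extra digital shift changes none of these laws.

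**Theorem 1** Under Assumption A, in case (a) or (b), for all large $m$,
$$\frac cm\le\int_{p_0}^{p_1}\big|E[\widehat\xi_p]-\xi_p\big|\,dp\le E\int_{p_0}^{p_1}\big|E[\widehat\xi_p\mid\mathcal P]-\xi_p\big|\,dp\le\frac{C\log m}{m}.\tag{2}$$
Along any sequence of sizes that at least double at each step, $|E[\widehat\xi_p]-\xi_p|=m^{-1+o(1)}$ for almost every $p\in[p_0,p_1]$.

The conditional bound applies when $\mathcal P$ is chosen once and only the shift is repeated. By Markov's inequality, the integrated bias is then at most $C(\log m)/(\alpha m)$ for all but a fraction $\alpha$ of the generating vectors or scrambles.

**Theorem 2** Under Assumptions A and N, for every $\epsilon>0$,
$$\sup_{p_0\le p\le p_1}\big|E[\widehat\xi_p]-\xi_p\big|=O(m^{-1+\epsilon}).$$

## 4 THE LEADING TERM OF THE BIAS

**Assumption S.** We have $d\ge2$, and $w$ extends to a $C^2$ function on $[0,1]^d$ whose first partial derivatives $w_1,\dots,w_d$ vanish nowhere.

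This implies Assumption A for any $p_0,p_1$; see the start of Section 6. Put $q_k=(k-1/2)/m$.

**Theorem 3** Under Assumptions N and S, the function $\psi_m^2$ is continuously differentiable, and $(\psi_m^2)'=O((\log m)/m)$ uniformly. For every $\epsilon>0$, uniformly over ranks $k$ with $q_k\in[p_0,p_1]$,
$$E[Y_{k:m}]=\xi_{q_k}+\frac{(\psi_m^2)'(\xi_{q_k})}{2f^2(\xi_{q_k})}+O\big(m^{-1-1/(4d)+\epsilon}\big).\tag{3}$$

The middle term reflects how the level set is aligned with the dyadic grid. Curvature destroys that alignment. We call the level set $\{w=\xi\}\subset[0,1]^d$ *curved* if, after relabeling coordinates if necessary,
$$w_{11}w_2^2-2w_{12}w_1w_2+w_{22}w_1^2\ne0\quad\text{at each of its points.}\tag{4}$$
For example, every level set of $w(\mathbf u)=\sum_je^{u_j}$ is curved.

Write $mp+1/2=k+\theta$, with $k$ an integer and $0\le\theta<1$, and define
$$\widehat\xi^{\,H}_p=(1-\theta)Y_{k:m}+\theta Y_{k+1:m}.$$
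This is Hazen's interpolation rule, Definition 5 of [10]. Also put
$$\beta_m=\lceil mp\rceil-mp-\tfrac12,\qquad \gamma=\frac1{11d(d+1)}.$$

**Theorem 4** Suppose Assumptions N and S hold, $p\in(0,1)$ is fixed, and the level set at $\xi=\xi_p$ is curved. Then $\psi_m^2(\xi)\asymp m^{-1-1/d}$, and
$$E[\widehat\xi_p]-\xi=\frac{\beta_m}{mf(\xi)}+O(m^{-1-\gamma}),\qquad E[\widehat\xi^{\,H}_p]-\xi=O(m^{-1-\gamma}).\tag{5}$$

The upper bound on $\psi_m^2$ is due to [8]. Under MC, the $1/m$ term of the bias contains $-p(1-p)f'(\xi)/(2mf^3(\xi))$ [5], so no single interpolation between adjacent order statistics removes it for all $F$. By (5), one rule does remove it for all the models in Theorem 4.

### 4.1 Large-Sample Properties of the Averaged and Pooled Estimators

Let $\tau_m^2=\psi_m^2(\xi)/f^2(\xi)$, and let MSE denote mean squared error.

**Theorem 5** Under the conditions of Theorem 4, let $m\to\infty$ with $1\le r\le m^K$ for some fixed $K\ge1$. Then
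$$\operatorname{MSE}[\widetilde\xi\,]=(1+o(1))\frac{\tau_m^2}r,\qquad \operatorname{MSE}[\,\overline\xi\,]=(1+o(1))\frac{\tau_m^2}r+\frac{\beta_m^2+o(1)}{m^2f^2(\xi)}.\tag{6}$$
Moreover:

1. If $p$ is rational, the ratio of the two MSEs tends to 1 if and only if $r/m^{1-1/d}\to0$.
2. If $p$ is rational and $r\ge m^{1/K}$, the coverage of (1) tends to its nominal level if and only if $r/m^{1-1/d}\to0$. It tends to 0 if and only if $r/m^{1-1/d}\to\infty$.
3. For any $p$, suppose $\widehat\xi^{\,H}_p$ is averaged instead and $r=o(m^{1-1/d+2\gamma})$. Then the MSE ratio tends to 1. If also $r\ge m^{1/K}$, the coverage tends to its nominal level.

For $p=0.05$ or $0.95$ and $m=2^\kappa\ge4$, we have $|\beta_m|\in\{0.1,0.3\}$. In terms of the total budget $rm$, the threshold is $r\asymp(rm)^{(d-1)/(2d-1)}$. This is below the usual MC threshold $(rm)^{1/2}$, because scrambling lowers the order of the variance and leaves that of the bias unchanged.

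## 5 PROOFS FOR SECTION 3

A dyadic box has *shape* $\nu\in\{0,1,\dots\}^d$ if its sides are $2^{-\nu_j}$. Write $|\nu|=\sum_j\nu_j$. Let $\Pi_\nu$ replace a function by its averages on the boxes of shape $\nu$, and let $\Pi_\ell$ do so on the level-$\ell$ cubes. To *clamp* a number to an interval is to replace it by the nearest point of that interval. Norms of random variables are written $\|\cdot\|_{L^q}$.

### 5.1 Proof of Theorem 1

**Step 1: a filtration.** We construct $\sigma(\mathcal P)=\mathcal F_0\subset\dots\subset\mathcal F_\kappa$ such that the conditional CDFs $F_\ell(y)=E[\widehat F(y)\mid\mathcal F_\ell]$ are Lipschitz on $J$, with $F_0=F$. Writing $Z_\ell=F_\ell-F$, we verify for $y,y'\in J$ that
$$\|\widehat F(y)-F_\ell(y)\|_{L^2}\le C\delta_\ell,\qquad \|Z_\ell(y')-Z_\ell(y)\|_{L^2}\le C\eta_\ell|y'-y|,\tag{7}$$
and for all real $y$ that
$$\psi_m^2(y)\le CF(y)(1-F(y))/m.\tag{8}$$

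In case (a), let $\mathcal F_\ell$ be generated by $\mathcal P$ and the first $\ell$ digits of each coordinate of the shift. Given $\mathcal F_\ell$, each point is uniform on its level-$\ell$ cube, so $F_\ell(y)=m^{-1}\sum_i\Pi_\ell I_y(\mathbf X_i)$. Put $h=\Pi_\ell(I_{y'}-I_y)$. Assumption A gives
$$\|I_y-\Pi_\ell I_y\|_2^2\le C2^{-\ell},\qquad \|h\|_\infty\le C2^\ell|y'-y|,\qquad \|h\|_2^2\le\|h\|_\infty\|h\|_1\le C2^\ell|y'-y|^2.\tag{9}$$
Now (7) and (8) follow from the variance hypothesis.

In case (b), any difference $\mathbf X_i-\mathbf X_j$ with $i\ne j$ is uniform, modulo 1, on the grid of mesh $1/m$, and is independent of $\mathbf X_j$. Hence
$$\operatorname{Var}\Big[\frac1m\sum_ih(\mathbf X_i)\Big]\le\frac{\operatorname{Var}[h(\mathbf U)]}m+\operatorname{Var}[h^\#],\tag{10}$$
where $h^\#$ is the average of $h$ over a uniformly shifted copy of that grid. By (A2), $|I_y^\#-F(y)|\le C/m$. Also $E|I_y^\#-F(y)|\le2\min(F(y),1-F(y))$. These facts give (8), and (7) for $\ell=0$.

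Represent the shift as $\mathbf S+\mathbf V$ modulo 1, where $\mathbf S$ is uniform and $\mathbf V$ is independently uniform on $[0,2^\kappa/m)^d$. For $\ell\ge1$, let $\mathcal F_\ell$ be generated by $\mathcal P$, $\mathbf S$, and the first $\ell$ digits of the coordinates of $m2^{-\kappa}\mathbf V$. Given $\mathcal F_\ell$, each point is uniform on a cube, modulo 1, of side $\lambda=2^{\kappa-\ell}/m\asymp2^{-\ell}$. The corners of these cubes form a uniformly shifted copy of $\mathcal P$.

The quantity $2E[(\widehat F(y)-F_\ell(y))^2]$ is the mean squared difference of two conditionally independent copies of $\widehat F(y)$. Their shifts differ by a vector $\mathbf v$ with $|\mathbf v|_\infty\le\lambda$, independent of $\mathcal P$ and of the first shift. Apply (10) to $h=I_y-I_y(\cdot+\mathbf v)$. It has mean zero, $\|h\|_2^2\le C\lambda$, and $|h^\#|\le C/m$. This proves the first bound in (7).

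For the second, let $h(\mathbf u)$ be the average of $I_{y'}-I_y$ on $\mathbf u+[0,\lambda)^d$ modulo 1. It satisfies the last two bounds in (9). Moreover, $h^\#$ is constant because $m\lambda$ is an integer. Apply (10) at the corners.

**Step 2: an identity.** Let $\zeta_\ell$ and $\zeta$ be $F_\ell^{-1}(p)$ and $\widehat\xi_p$, clamped to $J$. Since $\zeta_{\ell-1}$ is $\mathcal F_{\ell-1}$-measurable,
$$E[Z_\ell(\zeta_{\ell-1})\mid\mathcal F_{\ell-1}]=Z_{\ell-1}(\zeta_{\ell-1}).$$
Writing $F=F_L-Z_L$ and telescoping, we obtain for any $L\le\kappa$ that
$$E[F(\zeta_L)-p\mid\mathcal F_0]=E[F_L(\zeta_L)-p\mid\mathcal F_0]-\sum_{\ell=1}^LE\big[Z_\ell(\zeta_\ell)-Z_\ell(\zeta_{\ell-1})\mid\mathcal F_0\big].\tag{11}$$
Here $F_L(\zeta_L)=p$ unless $F_L(y_0)>p_0$ or $F_L(y_1)<p_1$. By Chebyshev's inequality, this exception has probability $O(1/m)$.

**Step 3: integration over $p$.** Apart from endpoints, $y\in J$ lies between $\zeta_{\ell-1}$ and $\zeta_\ell$ exactly when $p$ lies between $F_{\ell-1}(y)$ and $F_\ell(y)$. Fubini's theorem gives
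$$\int_{p_0}^{p_1}|Z_\ell(\zeta_\ell)-Z_\ell(\zeta_{\ell-1})|\,dp\le\int_J|Z_\ell'(y)|\,|F_\ell(y)-F_{\ell-1}(y)|\,dy.$$
By (7) and Fatou's lemma, $\|Z_\ell'(y)\|_{L^2}\le C\eta_\ell$ for almost every $y$. So the right side has mean at most $C\eta_\ell\delta_\ell=C/m$. In the same way, $\int|\zeta-\zeta_\kappa|\,dp\le\int_J|\widehat F-F_\kappa|\,dy$, which has mean $O(1/m)$. Thus (11) yields
$$E\int_{p_0}^{p_1}\big|E[F(\zeta)-p\mid\mathcal F_0]\big|\,dp\le C\kappa/m.$$

**Step 4: removing $F$ and the clamp.** We have $F(\zeta)-p=f(\xi)(\zeta-\xi)+O((\zeta-\xi)^2)$. By (8), $P(|\zeta-\xi|>x)\le C/(mx^2)$, so $E[(\zeta-\xi)^2]\le C\kappa/m$. Likewise, $P(\widehat\xi_p>y)$ for $y\ge y_1$, and $P(\widehat\xi_p\le y)$ for $y\le y_0$, are at most $CF(y)(1-F(y))/m$. Since $E|Y|<\infty$, integration gives $E|\widehat\xi_p-\zeta|\le C/m$. These bounds are uniform in $p$, and the upper bound in (2) follows. The middle inequality is Jensen's.

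**Step 5: the lower bound.** On each interval $((k-1)/m,k/m]$, the mean $E[\widehat\xi_p]$ is constant in $p$, while $\xi_p$ has slope at least $c$. Therefore the set of $p\in[p_0,p_1]$ with absolute bias at most $x/m$ has measure at most $Cx$. This proves the lower bound.

Together with the upper bound, it also shows that the absolute bias lies in $[\kappa^{-2}/m,\kappa^3/m]$ outside a set of measure $O(\kappa^{-2})$. The Borel–Cantelli lemma completes the proof. ∎

### 5.2 A Moment Bound

From now on Assumption N holds. Let $\mathcal F_\ell$ be generated by the first $\ell$ digits of all coordinates of all points, so that again $F_\ell(y)=m^{-1}\sum_i\Pi_\ell I_y(\mathbf X_i)$.

A *level-$\ell$ slab* restricts one coordinate to a dyadic interval of length $2^{-\ell}$. Given $\mathcal F_\ell$, the remaining scrambling bits of different slabs are independent, and each point depends only on those of its own $d$ slabs. In particular, the points are independent given $\mathcal F_\kappa$.

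Let $\Delta_\nu=\sum_{v\in\{0,1\}^d}(-1)^{|v|}\Pi_{\nu-v}$, omitting terms with a negative index. These are the orthogonal Haar projections, and $\Pi_\kappa=\sum_{\max\nu\le\kappa}\Delta_\nu$. On each box $R$ of shape $((\nu_j-1)^+)_j$, the function $\Delta_\nu h$ equals a constant $c_R$ times the sign
$$\prod_{j:\nu_j\ge1}(-1)^{\text{digit }\nu_j\text{ of }u_j}.$$
Here $c_R$ is the average over $R$ of $h$ times that sign. Owen [18, 19] shows that
$$\operatorname{Var}\Big[\sum_ih(\mathbf X_i)\Big]=m\sum_{\nu\ne0}\Gamma_\nu\|\Delta_\nu h\|_2^2,\tag{12}$$
where the gains $\Gamma_\nu$ depend only on the net, lie in $[0,2^t3^d]$, and vanish when $|\nu|\le\kappa-t$.

**Lemma 1** Let $S(h)=\sum_i(h(\mathbf X_i)-\int h)$ and $\Lambda(h)=\sqrt m\|h\|_2+\|h\|_\infty$. For each $q=2,4,8,\dots$, there is $C_q$ such that $\|S(h)\|_{L^q}\le C_q\kappa^{C_q}\Lambda(h)$ for all bounded $h$.

*Proof.* Split $h-\int h$ into $h-\Pi_\kappa h$ and the functions $\Delta_\nu h$ with $\nu\ne0$ and $\max\nu\le\kappa$. We claim that each of these $(\kappa+1)^d$ pieces $g$ satisfies
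$$\|S(g)\|_{L^q}^2\le C\Big\|\sum_ig^2(\mathbf X_i)\Big\|_{L^{q/2}}.\tag{13}$$
For $g=h-\Pi_\kappa h$, this is the Marcinkiewicz–Zygmund inequality given $\mathcal F_\kappa$. For $g=\Delta_\nu h$ with $|\nu|\le\kappa-t$, the net property gives $S(g)=0$.

For the other shapes, condition on the bits that determine the first $(\nu_j-1)^+$ digits in each coordinate $j$. Then $S(g)=\sum_Rc_Ra_R\varepsilon_R$. The $\varepsilon_R$ are distinct products of at most $d$ independent fair signs, and the $a_R$ are fixed by the conditioning. Moreover, $|a_R|$ is at most the number of points in $R$, which is at most $2^{t+d}$. Bonami's inequality [3] bounds the $L^q$ norm of such a polynomial by $(q-1)^{d/2}$ times its $L^2$ norm. Since $\sum_Rc_R^2a_R^2\le2^{t+d}\sum_ig^2(\mathbf X_i)$, we obtain (13).

For $q=2$, the right side of (13) is at most $Cm\|h\|_2^2$. For $q\ge4$, it is at most $Cm\|h\|_2^2+C\|S(g^2)\|_{L^{q/2}}$. As $\Lambda(g^2)\le4\Lambda(h)^2$, induction finishes the proof. ∎

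Call an event *negligible* if its probability is $O(m^{-D})$ for every $D$. Borrowing a notation from random matrix theory, write $V\prec b$ or $V=O_\prec(b)$ if $\{|V|>m^\epsilon b\}$ is negligible for every $\epsilon>0$, uniformly in all parameters. Lemma 1 gives $S(h)\prec\Lambda(h)$.

Polynomially many such bounds hold simultaneously. If $|V|$ and $1/b$ are bounded by powers of $m$, then $V\prec b$ implies $E|V|=O(m^\epsilon E[b])$. It also implies $E[|V|\mid\mathcal F_\ell]\prec b$ when $b$ is $\mathcal F_\ell$-measurable.

### 5.3 Proof of Theorem 2

Lemma 1 and (9) give, simultaneously for $\ell\le\kappa$ and $y,y'\in J$,
$$\widehat F(y)-F_\ell(y)\prec\delta_\ell,\qquad Z_\ell(y')-Z_\ell(y)\prec\eta_\ell\max(|y'-y|,1/m).\tag{14}$$
To obtain all $y,y'$ at once, use a grid of mesh $m^{-5}$, the monotonicity of $\widehat F$, and the $Cm$-Lipschitz property of $F_\ell$. We use such grid arguments below without further comment.

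Fix $\epsilon\in(0,1)$ and let $\ell\le(1-\epsilon)\kappa$, so that $\eta_\ell\le m^{-\epsilon/2}$. Outside a negligible event, (14) shows that $\zeta_\ell$ stays away from the endpoints of $J$. It also shows that $F_\ell(y')-F_\ell(y)\ge c(y'-y)$ whenever $y'-y\ge1/m$. The first bound in (14) then gives
$$\widehat\xi_p-\zeta_\ell\prec\delta_\ell,\qquad\text{and hence}\qquad \zeta_\ell-\zeta_{\ell-1}\prec\delta_\ell.\tag{15}$$
Take $L=\lfloor(1-\epsilon)\kappa\rfloor$ in (11). Each difference in the sum is $O_\prec(\eta_\ell\delta_\ell)=O_\prec(1/m)$, and $\zeta-\zeta_L\prec m^{-1+\epsilon/2}$. Thus $E[F(\zeta)]-p=O(m^{-1+\epsilon})$. Step 4 of Section 5.1 completes the proof. ∎

## 6 PROOFS FOR SECTION 4

Reflecting a coordinate flips all its digits and preserves the law of the scrambled net. We may therefore assume that $w_j\ge c$ for all $j$.

Write $\mathbf u=(u_1,x)$. Over $D_y=\{x:w(0,x)<y<w(1,x)\}$, the level set at $y$ is a graph $u_1=H_y(x)$. Let $\mu_y$ be the measure $dx/w_1$ on this graph. For a box $R=[a,b)\times R'$, a change of variable in $u_1$ gives
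$$\frac d{dy}\operatorname{vol}(R\cap A_y)=\mu_y(R)=\int_{R'}\frac{1\{w(a,x)<y<w(b,x)\}}{w_1(H_y(x),x)}\,dx.$$
Let $R$ be a level-$\ell$ cube, and replace $y$ by $y'$. Where both indicators equal 1, the integrand changes by $O(|y'-y|)$. Because $w_2\ge c$, the indicators differ on a set of volume $O(2^{-\ell(d-2)}|y'-y|)$. Hence $g_\ell(y,\mathbf u)=\partial_y\Pi_\ell I_y(\mathbf u)$ satisfies
$$0\le g_\ell\le C2^\ell,\qquad |g_\ell(y',\cdot)-g_\ell(y,\cdot)|\le C4^\ell|y'-y|,\qquad \operatorname{vol}\{g_\ell(y,\cdot)\ne0\}\le C2^{-\ell}.\tag{16}$$
Taking $\ell=0$ shows that $f$ is Lipschitz. It is positive strictly between the extreme values of $w$, where $D_y$ has positive volume. With Example 1, this verifies Assumption A.

Define $e_\nu(y)=\int\Pi_\nu I_y(1-\Pi_\nu I_y)\,d\mathbf u$, and define $e_\ell$ likewise. Differentiation gives
$$e_\nu'(y)=\int(1-2\Pi_\nu I_y)\,d\mu_y,\qquad \frac d{dy}\|\Delta_\nu I_y\|_2^2=2\int\Delta_\nu I_y\,d\mu_y.\tag{17}$$
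In particular, $|e_\nu'|\le f$.

The Lipschitz bound in (16) forces both $\Pi_\ell I_y$ and $1-\Pi_\ell I_y$ to be at least $c4^{-\ell}g_\ell^2$. By the Cauchy–Schwarz inequality, $\int g_\ell^2\,d\mathbf u\ge c2^\ell f^2$. Consequently $e_\ell\ge c2^{-\ell}$ on $J$.

### 6.1 Proof of Theorem 3

**Step 1: the derivative of the variance.** Independence given $\mathcal F_\kappa$, together with (12), gives
$$m\psi_m^2(y)=e_\kappa(y)+\sum_{\nu\ne0,\ \max\nu\le\kappa}\Gamma_\nu\|\Delta_\nu I_y\|_2^2.\tag{18}$$
This is a $C^1$ function.

In the average defining a coefficient $c_R$ of $I_y$, pair points that differ only in digit $\max\nu$ of a coordinate attaining that maximum. A pair cancels unless $|w-y|\le C2^{-\max\nu}$ there. Integrating along a coordinate attaining $\min\nu$ shows that $|c_R|\le C2^{\min\nu-\max\nu}$. By (17),
$$\Big|\frac d{dy}\|\Delta_\nu I_y\|_2^2\Big|\le C2^{\min\nu-\max\nu}.\tag{19}$$
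At most $(j+1)^d$ shapes have a given maximum and $\max\nu-\min\nu=j$. Summing gives $(\psi_m^2)'=O(\kappa/m)$.

For the rest of this proof, take $p=q_k$, $\xi=\xi_p$, and $T=Y_{k:m}=\widehat\xi_p$. Abbreviate $f(\xi)$ to $f$, and set
$$\sigma=m^{-1/2-1/(2d)},\qquad \rho=m^{-1/(4d)},\qquad L=\Big\lceil\Big(\frac12+\frac1{4d}\Big)\kappa\Big\rceil,\qquad n=m2^{-L}.$$
Then $2^L\sigma\asymp\rho$, $\ \sqrt m\,2^{-L}\asymp\rho$, and $\eta_L=n^{-1/2}\le C\rho$. Level $L$ is coarse enough that the quantile hardly moves relative to the cubes. It is also fine enough that most relevant points are conditionally independent.

**Step 2: the first $L$ digits.** The net property gives $F_\ell=F$ for $\ell\le\ell_0=\lfloor(\kappa-t)/d\rfloor$, and $\delta_{\ell_0}\asymp\sigma$. By (15), $T$ and all $\zeta_\ell$ with $\ell\le L$ are therefore $\xi+O_\prec(\sigma)$. Lemma 1 and (16) give, simultaneously in $y,y'\in J$,
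$$Z_\ell'(y)\prec\eta_\ell,\qquad Z_\ell'(y')-Z_\ell'(y)\prec2^\ell\eta_\ell\max(|y'-y|,1/m).\tag{20}$$

Let $M_\ell=F_\ell-F_{\ell-1}$. Outside a negligible event, $F_\ell(\zeta_\ell)-F_\ell(\zeta_{\ell-1})=-M_\ell(\zeta_{\ell-1})$. Between these two points, $F_\ell'=f+O_\prec(\rho)$ and $Z_\ell'=Z_\ell'(\xi)+O_\prec(\eta_\ell\rho)$. Also $M_\ell(\xi)\prec\delta_\ell$, and $M_\ell(\zeta_{\ell-1})-M_\ell(\xi)\prec\eta_\ell\sigma\le C\delta_\ell\rho$. Two uses of the mean value theorem now give
$$Z_\ell(\zeta_\ell)-Z_\ell(\zeta_{\ell-1})=-M_\ell(\xi)Z_\ell'(\xi)/f+O_\prec(\rho/m).$$
As $Z_{\ell-1}'$ is $\mathcal F_{\ell-1}$-measurable, $E[M_\ell Z_\ell']=E[M_\ell M_\ell']=\frac12(E[M_\ell^2])'$. Put $v_L(y)=\operatorname{Var}[F_L(y)]=\sum_{\ell\le L}E[M_\ell^2(y)]$. Using (11) and $F(\zeta_L)-p=f\cdot(\zeta_L-\xi)+O_\prec(\sigma^2)$, we get
$$E[\zeta_L]-\xi=\frac{v_L'(\xi)}{2f^2}+O(m^{\epsilon}\rho/m).\tag{21}$$

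**Step 3: few relevant points share a slab.** Let $W=[\xi-2^{-L},\xi+2^{-L}]$. Call $i$ *active* if the level-$L$ cube of $\mathbf X_i$ meets $w^{-1}(W)$. Two distinct active indices are *neighbors* if their points share a level-$L$ slab. An active index without neighbors is *isolated*. Let $B$ be the number of ordered pairs of neighbors. All of this is $\mathcal F_L$-measurable.

Active points lie in $\{|w-\xi|\le C2^{-L}\}$. This set has volume $O(2^{-L})$, and it meets each slab in volume $O(4^{-L})=O(1/m)$. By Lemma 1, there are $O_\prec(n)$ active indices, each with $O_\prec(1)$ neighbors.

We claim that $E[B]\le Cn\rho$. For $i\ne j$, let $b$ be the minimum, over coordinates, of the number of common leading digits of the two points. Scrambling preserves these numbers, and $b<\lceil\kappa/2\rceil$ by Assumption N.

Consider a coordinate attaining the minimum. Given $\mathbf X_i$ and the other coordinates of $\mathbf X_j$, this coordinate of $\mathbf X_j$ is uniform on an interval of length $2^{-b-1}$. So $i$ and $j$ are both active with probability at most $C2^{-L}2^{b-L}$.

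For fixed $i$ and $b$, the points sharing a slab with $\mathbf X_i$ lie in $d$ dyadic boxes of volume $2^{-L-(d-1)b}$. There are at most $C(1+m2^{-L-b})$ of them. Hence
$$E[B]\le Cn\sum_{b<\lceil\kappa/2\rceil}\big(2^{b-L}+m4^{-L}\big)\le Cn(\rho+\kappa\rho^2)\le Cn\rho.$$
Put $\omega=\rho+B/n$, so that $E[\omega]\le C\rho$.

**Step 4: leaving one point out.** Write $E_L$ and $P_L$ for conditioning on $\mathcal F_L$. Let $G_i$ be the conditional CDF of $Y_i$, and put $\phi_i=G_i(1-G_i)$. By (16), $G_i'$ and $\phi_i'$ are $O(2^L)$ and have Lipschitz constants $O(4^L)$. Define
$$\chi_i=G_i(T)-1\{Y_i<T\}-\tfrac121\{Y_i=T\},\qquad \pi_i=P_L(Y_i=T).$$
Almost surely there are no ties, because given $\mathcal F_\kappa$ the responses are independent and continuous. Therefore
$$\sum_i\chi_i=m(F_L(T)-p),\qquad \sum_i\pi_i=1.$$
Inactive indices contribute to these sums only on the negligible event $T\notin W$.

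For active $i$, delete $i$ and its neighbors, say $b_i$ indices in all, and clamp the remaining responses to $W$. Let $T_i^-$ and $T_i^+$ be their order statistics of ranks $k-b_i$ and $k$. These ranks are in range outside a negligible $\mathcal F_L$-measurable event. Clamped inactive responses are $\mathcal F_L$-measurable, so $(T_i^-,T_i^+)$ is conditionally independent of $Y_i$.

By Lemma 1, outside a negligible event every interval in $J$ of length $m^{\epsilon-1}$ contains at least $cm^\epsilon$ responses. Thus order statistics of rank $k+O_\prec(1)$ are $T+O_\prec(1/m)$, and so are the $T_i^\pm$. In particular, outside a negligible event the $T_i^\pm$ are interior to $W$, which implies $T_i^-\le T\le T_i^+$. This exceptional event is conditionally independent of $Y_i$. Its contribution is $O_\prec(m^{-D})$ for every $D$, and we omit it from the formulas.

We have
$$G_i(T_i^-)-1\{Y_i\le T_i^+\}\le\chi_i\le G_i(T_i^+)-1\{Y_i<T_i^-\}.$$
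So for every active $i$, both $|E_L\chi_i|$ and $\pi_i$ are at most $E_L[G_i(T_i^+)-G_i(T_i^-)]\prec2^L/m=1/n$. The non-isolated indices therefore contribute $O_\prec(\omega)$ to $\sum_iE_L\chi_i$ and to $\sum_i\pi_i$.

For isolated $i$, the value $T$ is the median of $T_i^-,Y_i,T_i^+$. Put $a=G_i(T_i^-)$ and $b=G_i(T_i^+)$. Integrating $\chi_i$ over the uniform variable $G_i(Y_i)$ gives
$$a(a-1)+\int_a^b(u-\tfrac12)\,du+(1-b)b=\tfrac12\big[b(1-b)-a(1-a)\big].$$
Hence $E_L\chi_i=\frac12E_L[\phi_i(T_i^+)-\phi_i(T_i^-)]$ and $\pi_i=E_L[G_i(T_i^+)-G_i(T_i^-)]$. Let $s_i=E_L[T_i^+-T_i^-]\prec1/m$. Since $4^L\sigma/m\asymp\rho/n$,
$$E_L\chi_i=\tfrac12\phi_i'(\xi)s_i+O_\prec(\rho/n),\qquad \pi_i=G_i'(\xi)s_i+O_\prec(\rho/n).$$

**Step 5: the $s_i$ are nearly equal.** Let $N(y)=m\widehat F(y)$ and $N_i(y)=N(y)-1\{Y_i\le y\}$. For isolated $i$, we compare
$$s_i=\int_WP_L(N_i(y)=k-1)\,dy\qquad\text{with}\qquad s=\int_WP_L(N(y)=k-1)\,dy\prec1/m.$$
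By (15) and the spacing bound in Step 4, both integrals may be restricted to $|y-\zeta_L|\le m^\epsilon\delta_L$.

For $y\in W$, the other isolated indices contribute to $N_i(y)$ a sum of independent Bernoulli variables, independent of the rest of $N_i(y)$. Let $v$ be its variance. Lemma 1 and the lower bound on $e_L$ give
$$v\ge\sum_j\phi_j(y)-B-1=me_L(y)+O_\prec(\sqrt n)-B\ge cn-B$$
outside a negligible event. Since $Y_i$ is conditionally independent of $N_i(y)$, the two integrands differ by at most $|P_L(N_i(y)=k-1)-P_L(N_i(y)=k-2)|$. By Fourier inversion, this is at most
$$\frac1{2\pi}\int_{-\pi}^\pi|x|\,e^{-2v\sin^2(x/2)}\,dx\le\frac Cv.$$
If $B\le cn/2$, it follows that $s_i-s\prec\delta_L/n=\eta_L/m$. Otherwise $\omega\ge c/2$, and we use $s_i,s\prec1/m$. In both cases $s_i-s\prec\omega/m$.

Summing the estimates in Step 4 now gives
$$mE_L[F_L(T)-p]=\frac s2\sum_i\phi_i'(\xi)+O_\prec(\omega),\qquad 1=s\sum_iG_i'(\xi)+O_\prec(\omega).$$
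Here the sums run over all indices, since restoring the non-isolated ones costs $O(sB2^L)\prec\omega$.

By Lemma 1, the two sums are $m(e_L'(\xi)+O_\prec(\eta_L))$ and $m(f+O_\prec(\eta_L))$. The second equation gives $ms=1/f+O_\prec(\omega)$. The first then gives $mE_L[F_L(T)-p]=e_L'(\xi)/(2f)+O_\prec(\omega)$.

Because $2^L\eta_L\delta_L^2=\eta_L/m$, (15) and (20) show that
$$F_L(T)-p=F_L'(\zeta_L)(T-\zeta_L)+O_\prec(\eta_L/m).$$
The factor $F_L'(\zeta_L)=f+O_\prec(\rho)$ is $\mathcal F_L$-measurable. Thus $E_L[T-\zeta_L]=e_L'(\xi)/(2mf^2)+O_\prec(\omega/m)$. Taking expectations and adding (21),
$$E[T]-\xi=\frac{v_L'(\xi)+e_L'(\xi)/m}{2f^2}+O(m^\epsilon\rho/m).$$

**Step 6: identifying the numerator.** Decomposing the variance given $\mathcal F_L$ yields
$$\psi_m^2(y)-v_L(y)-\frac{e_L(y)}m=\frac1{m^2}E\sum_{i\ne j}\operatorname{Cov}\big(1\{Y_i\le y\},1\{Y_j\le y\}\mid\mathcal F_L\big).$$
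For $y\in W$, only neighbors contribute, and each conditional covariance is $C2^L$-Lipschitz in $y$. So the derivative of the left side at $\xi$ is $O(2^LE[B]/m^2)=O(\rho/m)$. This proves (3). ∎

### 6.2 Proof of Theorem 4

The expression in (4) equals $-w_1^3\,\partial_2^2H_y$ on the graph. By compactness, $|\partial_2^2H_y|\ge c$ for all $y$ in a neighborhood of $\xi$. The estimates below are uniform in such $y$.

**Step 1: equidistribution.** For a shape $\nu$, put $\lambda_j=2^{-\nu_j}$ and $\lambda=\max_j\lambda_j$. Let $z(\mathbf u)=(u_j/\lambda_j\bmod1)_j$ be the relative position of $\mathbf u$ in its box. Tile $[0,1)^{d-1}$ by congruent cubical blocks of side $\asymp\lambda^{1/4}$. Since $w_2\ge c$, the blocks that meet both $D_y$ and its complement have total volume $O(\lambda^{1/4})$.

Let $x$ be uniform on a block inside $D_y$, and let $\mathbf u=(H_y(x),x)$. For an integer vector $\mathbf q\ne0$, the Fourier coefficient $\varphi(\mathbf q)=E\exp(2\pi i\,\mathbf q\cdot z(\mathbf u))$ is $O(\lambda^{1/4})$. If $q_1=0$, this follows by direct integration. If $q_1\ne0$, the phase has second derivative at least $c/\lambda$ in absolute value along coordinate 2. Van der Corput's lemma [20, Chapter VIII] then bounds the integral over any interval by $C\lambda^{1/2}$.

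The Erdős–Turán–Koksma inequality [7] extends from point sets to probability laws by approximation. For every integer $M\ge1$, it bounds the box discrepancy of the law of $z(\mathbf u)$ by
$$\frac CM+C\sum_{0<|\mathbf q|_\infty\le M}\frac{|\varphi(\mathbf q)|}{\prod_j\max(1,|q_j|)}.$$
With $M=1/\lambda$, this is $O(\lambda^{1/5})$. Cutting $[0,1)^d$ into equal cubes of side $\asymp\lambda^{1/(5d+5)}$ shows that the mean of a bounded Lipschitz function of $z(\mathbf u)$ is within $O(\lambda^{1/(5d+5)})$ of its integral.

**Step 2: cancellation.** For $\mathbf u$ on the level set, Taylor expansion gives $\Pi_\nu I_y(\mathbf u)=\Theta(z(\mathbf u),\mathbf a(\mathbf u))+O(\lambda)$, where
$$\mathbf a(\mathbf u)=(\lambda_jw_j(\mathbf u)/\lambda)_j,\qquad \Theta(z,\mathbf a)=P(\mathbf a\cdot\mathbf U\le\mathbf a\cdot z).$$
Here we used that one component of $\mathbf a$ is at least $c$, so $\mathbf a\cdot\mathbf U$ has a bounded density. For the same reason, $\Theta$ is Lipschitz in both arguments. By symmetry, $\int\Theta(z,\mathbf a)\,dz=1/2$.

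Both $\mathbf a$ and the density $1/w_1$ vary by $O(\lambda^{1/4})$ on a block. Summing over blocks in (17) gives $e_\nu'(y)=O(\lambda^{1/(5d+5)})$.

Now differentiate (18). A shape with nonzero gain has $\max\nu\ge(\kappa-t)/d$. If $\min\nu\le\kappa/(2d)$, its term is $O(m^{-1/(2d)})$ by (19). Otherwise, the identity
$$\|\Delta_\nu I_y\|_2^2=-\sum_{v\in\{0,1\}^d}(-1)^{|v|}e_{\nu-v}(y)$$
shows that its term is $O(m^{-1/(10d(d+1))})$. The same bound holds for $e_\kappa'$. There are $(\kappa+1)^d$ terms, so $(\psi_m^2)'=O(m^{-1-\gamma})$ near $\xi$.

Both parts of (5) now follow from (3), since $\xi_{q_k}=\xi+(q_k-p)/f(\xi)+O(m^{-2})$ when $k=mp+O(1)$.

**Step 3: the variance.** Applying (12) to $I_\xi-\Pi_{\ell_0}I_\xi$ gives $\psi_m^2(\xi)\le Cm^{-1-1/d}$.

For the converse, take $\ell=\lceil(\kappa+1)/d\rceil$. The numbers of points in the level-$\ell$ cubes are integers, so their variances sum to at least $m-m^22^{-d\ell}\ge m/2$. Since $\Delta_\nu$ has rank at most $2^{|\nu|}$, formula (12) gives
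$$\sum_{\nu\ne0,\ \max\nu\le\ell}\Gamma_\nu2^{|\nu|-d\ell}\ge\tfrac12.$$
Only shapes in $[\ell-d-t,\ell]^d$ contribute, so one of them has $\Gamma_\nu\ge c$.

Apply Step 1 to the shape $\nu-(1,\dots,1)$, whose sides are comparable. For a small fixed $b>0$, the points with $z(\mathbf u)\in[b,2b]^d$ carry $\mu_\xi$-mass at least $c$ when $m$ is large. Each box has mass $O(2^{-\ell(d-1)})$, so at least $c2^{\ell(d-1)}$ boxes $R$ contain such a point.

In each of them, $A_\xi\cap R$ has relative volume at least $b^d$. If $b$ is small enough, it also lies in the lowest of the $2^d$ sub-boxes of $R$. Thus $|c_R|\ge b^d$, and $\|\Delta_\nu I_\xi\|_2^2\ge c2^{-\ell}$. By (18), $\psi_m^2(\xi)\ge cm^{-1-1/d}$. ∎

### 6.3 Proof of Theorem 5

Let $\widetilde Z$ be the pooled empirical CDF minus $F$. The $L^q$ norm of an average of $r$ independent centered copies is at most $C_qr^{-1/2}$ times that of one copy. Lemma 1 therefore gives
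$$\widetilde Z(\xi)\prec\sigma/\sqrt r,\qquad \sup_{|y-\xi|\le m^\epsilon\sigma}|\widetilde Z(y)-\widetilde Z(\xi)|\prec m^{\epsilon/2}\sqrt{\sigma/(mr)}.$$
A polynomial grid suffices for the supremum because $r\le m^K$. Evaluating the pooled CDF at $\xi-\widetilde Z(\xi)/f(\xi)\pm m^\epsilon\sqrt{\sigma/(mr)}$, as in [2], yields
$$\widetilde\xi=\xi-\frac{\widetilde Z(\xi)}{f(\xi)}+O_\prec\Big(\sqrt{\frac{\sigma}{mr}}\Big).\tag{22}$$
Now $\tau_m\asymp\sigma$, and $m\sigma$ is a positive power of $m$. So the remainder is $o(\tau_m/\sqrt r)$ in $L^2$, which proves the first part of (6). Taking $r=1$ shows that $\operatorname{Var}[\widehat\xi_p]=(1+o(1))\tau_m^2$. With (5), this proves the second part.

For rational $p$, the sequence $\beta_m$ takes finitely many values. If $\beta_m=0$ for one size, then $\beta_m=-1/2$ for all larger sizes. Thus $|\beta_m|\ge c$ eventually, and the standardized bias
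$$b_m=\sqrt r\,(E[\widehat\xi_p]-\xi)/\tau_m$$
satisfies $b_m^2\asymp r/m^{1-1/d}$. The MSE ratio is $(1+o(1))(1+b_m^2)$, which gives part 1.

The kurtosis of $\widehat\xi_p$ is $O(m^\epsilon)$ for every $\epsilon>0$. When $r\ge m^{1/K}$, Lyapunov's central limit theorem applies to its $r$ copies, and $\widehat\tau/\tau_m\to1$ in probability. The coverage of (1) is therefore
$$\Phi(z_*-b_m)-\Phi(-z_*-b_m)+o(1),$$
which gives part 2.

Finally, $\widehat\xi^{\,H}_p-\widehat\xi_p\prec1/m$ by the spacing bound in Section 6.1. The variance and kurtosis estimates thus carry over to $\widehat\xi^{\,H}_p$. By (5), its standardized bias satisfies $b_m^2=O(r/m^{1-1/d+2\gamma})$. This proves part 3. ∎

## 7 CONCLUDING REMARKS

For nested-scrambled Sobol' points and smooth responses with nonvanishing partial derivatives and a curved level set, Theorem 5 answers the question left open in [11]. At rational $p$, averaging begins to lose to pooling when $r$ reaches order $m^{1-1/d}$. The cause is the rounding of the rank. Hazen's interpolation extends the safe range by a power of $m$ without further response evaluations.

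Several questions remain. We have not optimized $\gamma$, and we do not know the exact order of the bias after interpolation. We also do not know whether the logarithm in (2) is needed. Theorem 1 covers most lattices and linear scrambles, but it certifies neither a particular point set nor a particular $p$. Extending (3) to those randomizations would require a substitute for Lemma 1 and for the conditional independence used in Section 6.1.

## References

[1] A. N. Avramidis and J. R. Wilson. Correlation-induction techniques for estimating quantiles in simulation experiments. *Operations Research*, 46(4):574–591, 1998.

[2] R. R. Bahadur. A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37(3):577–580, 1966.

[3] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

[4] P. Constantin, W. E, and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics*, 165:207–209, 1994.

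[5] H. A. David and H. N. Nagaraja. *Order Statistics*. Wiley, 3rd edition, 2003.

[6] H. Dong and M. K. Nakayama. Quantile estimation with Latin hypercube sampling. *Operations Research*, 65(6):1678–1695, 2017.

[7] M. Drmota and R. F. Tichy. *Sequences, Discrepancies and Applications*. Springer, 1997.

[8] Z. He and X. Wang. On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM Journal on Numerical Analysis*, 53(5):2488–2503, 2015.

[9] Z. He and X. Wang. Convergence analysis of quasi-Monte Carlo sampling for quantile and expected shortfall. *Mathematics of Computation*, 90:303–319, 2021.

[10] R. J. Hyndman and Y. Fan. Sample quantiles in statistical packages. *The American Statistician*, 50(4):361–365, 1996.

[11] Z. T. Kaplan, Y. Li, M. K. Nakayama, and B. Tuffin. Randomized quasi-Monte Carlo for quantile estimation. In *Proceedings of the 2019 Winter Simulation Conference*, 2019.

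[12] J. Matoušek. On the $L_2$-discrepancy for anchored boxes. *Journal of Complexity*, 14(4):527–556, 1998.

[13] M. K. Nakayama, Z. T. Kaplan, Y. Li, B. Tuffin, and P. L'Ecuyer. Quantile estimation via a combination of conditional Monte Carlo and randomized quasi-Monte Carlo. In *Proceedings of the 2020 Winter Simulation Conference*, 2020.

[14] M. K. Nakayama and B. Tuffin. Sufficient conditions for central limit theorems and confidence intervals for randomized quasi-Monte Carlo methods. *ACM Transactions on Modeling and Computer Simulation*, 34(3), 2024.

[15] M. K. Nakayama, B. Tuffin, and P. L'Ecuyer. Central limit theorem for a randomized quasi-Monte Carlo estimator of a smooth function of means. In *Proceedings of the 2025 Winter Simulation Conference*, 2025.

[16] B. O'Neill. One-dimensional quantile-stratified sampling and its application in statistical simulations. arXiv:2506.07437, 2025.

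[17] A. B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, pages 299–317. Springer, 1995.

[18] A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34(5):1884–1910, 1997.

[19] A. B. Owen. Scrambling Sobol' and Niederreiter–Xing points. *Journal of Complexity*, 14(4):466–489, 1998.

[20] E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.
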